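# Two-Layer Analog Perceptrons: n + 1 Sums and Logarithmic Order with Unrestricted Partial Functions

Claude

*Autonomous unpublished manuscript*

The theory of analog Perceptrons (Uesaka, 1971) is extended to Perceptrons with a hidden layer of continuous cells. As in that theory, the partial functions summed at the output are unrestricted, and need not be continuous or measurable. We show that if $m>n+n/(2^k-1)$, there are $m$ fixed hidden cells, each a sum of increasing real-analytic functions of one variable, such that every function of $n$ real variables is a sum of functions of at most $k$ of these cells. Kolmogorov's number $2n+1$ is the case $k=1$. At the other end, $n+1$ sums suffice with $k=\lfloor\log_2(n+1)\rfloor+1$.

A theorem on boxes inscribed in embedded cells shows that the resulting order cannot be lowered by more than 2, even by arbitrary continuous hidden cells adapted to the function. The inequality above is also the exact condition under which every $C^1$ embedding of the $n$-cube in $m$-space can be perturbed so that all functions on it have order at most $k$.

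## I. INTRODUCTION

Uesaka (1971) carried the notion of order of Minsky and Papert (1969) over to real-valued inputs. A function has order at most $k$ if it is a sum of partial functions of at most $k$ variables each. He found that functions as simple as the product and the maximum of $n$ variables have order $n$. In closing, he proposed Kolmogorov's work on Hilbert's 13th problem as a starting point for Perceptrons with several layers.

Kolmogorov (1957) wrote every continuous function on the $n$-cube as a sum of continuous functions of single hidden cells

$$y_q=g_{q1}(x_1)+\cdots+g_{qn}(x_n),\qquad q=1,\dots,m, \tag{1}$$

with $m=2n+1$. Ostrand (1965) gave a version for compact metric spaces. Sternfeld (1985) proved that, for continuous partial functions and $n\ge2$, no $2n$ fixed continuous cells suffice. Ismailov (2008) showed that Kolmogorov's cells also represent all discontinuous functions when the partial functions are unrestricted.

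Thus the $n$ cells of the retina require order $n$, while $2n+1$ hidden cells allow order 1. We ask what happens in between. The answer, for unrestricted partial functions, is as follows.

(a) If $m>n+n/(2^k-1)$, one fixed layer of the form (1), with increasing real-analytic $g_{qp}$, gives every function order at most $k$. Order 2 is reached with $\lfloor4n/3\rfloor+1$ sums, and order 3 with $\lfloor8n/7\rfloor+1$. Every function of 1000 variables has order at most 10 over 1001 fixed sums.

(b) One explicit discontinuous function has order at most $k$ over $m$ continuous cells only if $m\ge n+(n-k)/(2(2^k-1))$. These cells need not have the form (1), so they may be the outputs of any number of continuous layers.

(c) Consequently, for all $m>n$, the order attainable with $m$ continuous cells is

$$\log_2\frac{m}{m-n}+O(1),$$

with an absolute constant. For $m=n$ it is $n$.

For comparison, treating $k-1$ variables as parameters in Kolmogorov's formula gives order $k$ with $2n-k+2$ cells, a saving of only $k-1$. Sternfeld (1983) reduced the number of terms by admitting inner mappings into one-dimensional spaces other than the line. Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) study the opposite arrangement, in which the hidden cells have bounded order and one output function reads all of them. We know of no earlier determination of the trade-off in (c).

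Section II reduces the problem to an inequality for finite sets of patterns. Section III proves this inequality for generic sums, which gives (a). Section IV proves the box theorem and derives (b), (c) and a lower bound on the number of partial functions. Section V shows that the inequality in (a) is the exact threshold for embeddings in general position.

## II. TWO-LAYER ANALOG PERCEPTRON

Let $E$ be the set of real numbers and $[m]=\{1,\dots,m\}$. A *pattern* is a point $X=(x_1,\dots,x_n)$ of $E^n$, where $n\ge1$. A *function* is any mapping from the set of patterns to $E$. The contents of this section apply without change when the patterns are confined to a cube.

DEFINITION 1. A *layer* with $m$ cells is a continuous mapping $\Phi=(y_1,\dots,y_m)$ from $E^n$ to $E^m$. It is *additive* if it has the form (1). Its *excess* is $c=m-n$. For $A\subset[m]$ we write $\Phi_A=(y_q)_{q\in A}$.

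DEFINITION 2. For a family $\mathscr S$ of subsets of $[m]$, let $\mathscr A(\mathscr S,\Phi)$ be the set of functions

$$\psi(X)=\sum_{A\in\mathscr S}\varphi_A(\Phi_A(X)), \tag{2}$$

where the partial functions $\varphi_A:E^{A}\to E$ are arbitrary. The *order of $\psi$ over $\Phi$*, written $o(\psi\mid\Phi)$, is the least $k$ for which (2) holds with all $|A|\le k$. It is infinite if there is no such $k$. The layer is *$k$-universal* if $o(\psi\mid\Phi)\le k$ for every function $\psi$.

When $\Phi$ is the identity, this is Uesaka's order.

DEFINITION 3. A *null weighting* for $(\mathscr S,\Phi)$ is a nonzero, finitely supported function $\lambda$ on the patterns whose sum over every fiber of $\Phi_A$ is zero, for every $A\in\mathscr S$.

The following criterion is known (Ismailov, 2008).

LEMMA 1. *If $\lambda$ is a null weighting and $\psi\in\mathscr A(\mathscr S,\Phi)$, then $\sum_X\lambda(X)\psi(X)=0$. If there is no null weighting, every function belongs to $\mathscr A(\mathscr S,\Phi)$.*

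*Proof.* The first assertion follows by summing each term of (2) fiber by fiber.

For the second, take the vector space with a basis of symbols $[A,v]$, where $A\in\mathscr S$ and $v\in E^A$. Put $w_X=\sum_{A}[A,\Phi_A(X)]$. A linear dependence among the $w_X$ is precisely a null weighting. If there is none, then for any $\psi$ some linear functional $\ell$ satisfies $\ell(w_X)=\psi(X)$ for all $X$. Set $\varphi_A(v)=\ell([A,v])$. Q.E.D.

The next lemma uses the familiar halving argument; compare the bound on supports of null designs in Frankl and Pach (1983). We write $y_q(F)$ for the set of values of $y_q$ on $F$.

LEMMA 2. *Let $\Phi$ be a one-to-one layer with excess $c$ such that*

$$\sum_{q=1}^m|y_q(F)|\ \ge\ c\,|F| \tag{3}$$

*for every finite set $F$ of patterns. If $m<2^kc$, then $\Phi$ is $k$-universal.*

*Proof.* Let $F$ be finite and nonempty. By (3), some cell takes at least $c|F|/m>|F|/2^k$ values on $F$. One of its nonempty fibers in $F$ therefore has at most $2^k-1$ patterns.

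As long as the current set has two or more patterns, some cell is nonconstant on it, since $\Phi$ is one-to-one. Pass to the smallest nonempty fiber of that cell in the current set. This leaves at most half of the patterns. After at most $k-1$ such steps, exactly one pattern $X$ remains.

We have found a set $A$ of at most $k$ cells such that $X$ is the only member of $F$ in its $\Phi_A$-fiber. Hence $F$ is not the support of a null weighting for the family of all sets of size at most $k$. Lemma 1 applies. Q.E.D.

## III. SUPERPOSITION THEOREM

Inequality (3) is what a count of parameters suggests: $N$ patterns have $nN$ coordinates, so they should satisfy at most $nN$ independent coincidences $y_q(X)=y_q(X')$. For additive layers this count cannot be used directly, because one relation among the values of the $g_{qp}$ can produce arbitrarily many coincidences. We shall charge each relation to the least frequent input value that it involves.

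A *site* is a pair $\omega=(p,t)$ in $[n]\times E$. A pattern $X$ *occupies* the $n$ sites $(p,x_p)$. For an additive layer put $g_q(\omega)=g_{qp}(t)$. For a finite set $T$ of sites, consider the space of rational relations

$$L_q(T)=\Big\{\lambda\in\mathbb Q^T:\ \sum_{\omega\in T}\lambda_\omega\, g_q(\omega)=0\Big\}.$$

DEFINITION 4. An additive layer is *generic* if, for every finite set $T$ of sites,

$$\sum_{q=1}^m\dim L_q(T)\le|T|. \tag{4}$$

Conditions of this shape occur as predimension inequalities in model theory (Hrushovski, 1993; Zilber, 2002). No result of that theory is needed here.

LEMMA 3. *A generic additive layer satisfies (3).*

*Proof.* Let $\omega_1,\dots,\omega_v$ be the sites occupied by members of $F$, and let $f_i$ be the number of members occupying $\omega_i$. Number the sites so that $f_1\ge\cdots\ge f_v$, and put $f_{v+1}=0$. Then $\sum_if_i=n|F|$.

Let $T_i=\{\omega_1,\dots,\omega_i\}$. The space $L_q(T_{i-1})$ consists of the members of $L_q(T_i)$ whose last coordinate is zero. Hence

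$$d_{qi}=\dim L_q(T_i)-\dim L_q(T_{i-1})$$

is 0 or 1. Say that $\omega_i$ is *marked for $q$* when $d_{qi}=1$.

Suppose that distinct $X,X'\in F$ satisfy $y_q(X)=y_q(X')$. Let $\omega_i$ be the last site occupied by exactly one of them. The difference of the indicator vectors of their sites belongs to $L_q(T_i)$ and has nonzero last coordinate. So $\omega_i$ is marked for $q$.

It follows that $y_q$ is one-to-one on the members of $F$ that occupy no site marked for $q$. Therefore

$$|y_q(F)|\ge|F|-\sum_id_{qi}f_i. \tag{5}$$

Summation by parts and (4) give

$$\sum_q\sum_id_{qi}f_i=\sum_i(f_i-f_{i+1})\sum_q\dim L_q(T_i)\le\sum_i i\,(f_i-f_{i+1})=n|F|.$$

Adding (5) over $q$, we obtain $\sum_q|y_q(F)|\ge(m-n)|F|$. Q.E.D.

To produce generic layers we use an elementary form of transversality.

LEMMA 4. *Let $U\subset E^v$ be open and let $r>v$. Let $h_0,h_1,\dots$ be $C^1$ mappings from $U$ to $E^r$ such that $\sum_j(|h_j|+|Dh_j|)$ converges locally uniformly. Suppose that for every $t\in U$ the vectors $h_j(t)$, $j\ge1$, span $E^r$. If $a_1,a_2,\dots$ are independent and uniform on $[-1,1]$, then with probability one $h_0+\sum_{j\ge1}a_jh_j$ has no zero in $U$.*

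*Proof.* For a set $J$ of $r$ positive indices, let $U_J$ be the open set on which the $h_j(t)$, $j\in J$, form a basis. These countably many sets cover $U$. The event that there is a zero in $U_J$ is the projection of a $\sigma$-compact set, so it is measurable.

Fix the coefficients outside $J$. The sum vanishes at $t\in U_J$ exactly when $(a_j)_{j\in J}=H(t)$, where $H:U_J\to E^r$ is the $C^1$ mapping obtained by solving the linear system. Since $v<r$, the image of $H$ has measure zero. Fubini's theorem finishes the proof. Q.E.D.

THEOREM 1 (superposition theorem). *Let $k\ge1$ and*

$$m>n+\frac{n}{2^k-1}. \tag{6}$$

*There are increasing real-analytic mappings $g_{qp}:E\to E$ such that every function $\psi$ on $E^n$ can be written, with unrestricted partial functions, as*

$$\psi(x_1,\dots,x_n)=\sum_{A\subset[m],\ |A|\le k}\varphi_A\Big(\big(\textstyle\sum_{p=1}^n g_{qp}(x_p)\big)_{q\in A}\Big). \tag{7}$$

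*Proof.* Let $b_{qp}=2$ if $q=p$, and $b_{qp}=1$ otherwise. Put

$$g_{qp}(t)=b_{qp}\,t+\frac1{6m}\sum_{j\ge0}a_{qpj}\frac{(\tanh t)^j}{j!}, \tag{8}$$

where the $a_{qpj}$ are independent and uniform on $[-1,1]$. The second term is real-analytic, and its derivative is less than $1/(2m)$ in absolute value. So $g_{qp}$ is increasing.

The first $n$ rows of $B=(b_{qp})$ form the identity plus the all-ones matrix. Hence $|BX|\ge|X|$ in the Euclidean norm. The Jacobian of $\Phi(X)-BX$ has norm at most $\sqrt{mn}/(2m)\le1/2$. Thus $|\Phi(X)-\Phi(X')|\ge|X-X'|/2$, and $\Phi$ is one-to-one.

We claim that $\Phi$ is generic with probability one. Suppose that (4) fails for the distinct sites $(p_1,t_1),\dots,(p_v,t_v)$. Then there are rational matrices $\Lambda_1,\dots,\Lambda_m$, each with $v$ columns and independent rows, having $r>v$ rows in all, such that

$$\Lambda_q\big(g_{qp_i}(t_i)\big)_{i=1}^v=0,\qquad q=1,\dots,m. \tag{9}$$

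There are only countably many choices of $v$, the $p_i$ and the $\Lambda_q$. Fix one, and regard (9) as $r$ equations on the open set

$$U=\{t\in E^v:\ t_i\ne t_{i'}\text{ whenever }i\ne i'\text{ and }p_i=p_{i'}\}. \tag{10}$$

For fixed $q$ and $t\in U$, the vectors that multiply the coefficients $a_{qpj}$ in $(g_{qp_i}(t_i))_i$ span $E^v$. This follows from the Vandermonde determinant, applied to each $p$ separately. Each $\Lambda_q$ is onto, and different $q$ involve different coefficients. So the spanning hypothesis of Lemma 4 holds, and with probability one (9) has no solution in $U$. This proves the claim.

Choose a generic $\Phi$ of the form (8). Condition (6) is the same as $m<2^kc$, so Lemmas 3 and 2 show that $\Phi$ is $k$-universal. Q.E.D.

On finite sets of patterns no irregular functions are needed.

COROLLARY 1. *For the layer of Theorem 1:*

(i) *arbitrary values on any finite set of patterns are interpolated by (7) with polynomial partial functions;*

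(ii) *a finitely supported distribution of $X$ is determined by the distributions of $\Phi_A(X)$ for $|A|\le k$.*

*Proof.* In (i), each $\varphi_A$ is evaluated at finitely many points and can be replaced by an interpolating polynomial. In (ii), the difference of two distinct distributions with the same images would be a null weighting, contrary to Lemma 1 and universality. Q.E.D.

One may also leave the retina as it is and adjoin $c$ cells, provided that these are not required to be additive.

PROPOSITION 1. *Under (6), there is a real-analytic $k$-universal layer with $y_q=x_q$ for $q\le n$.*

*Proof.* For $q>n$ put $y_q(X)=\sum_\alpha a_{q\alpha}X^\alpha/\alpha!$, summed over all multi-indices, with coefficients chosen as before. The layer is one-to-one.

A set $F$ of $N$ patterns occupies $v=\sum_{q\le n}|y_q(F)|$ sites. Its coincidences in the adjoined cells amount to $r=\sum_{q>n}(N-|y_q(F)|)$ independent linear equations among the values of those cells.

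Fix which patterns occupy which of the numbered sites, and fix the equations. There are countably many such choices. The patterns are then parametrized by a set of the form (10), on which they remain distinct. Polynomials take arbitrary values at distinct points, so Lemma 4 excludes $r>v$ with probability one. The inequality $r\le v$ is (3), and Lemma 2 applies. Q.E.D.

## IV. BOX THEOREM

We now show that every embedding of small codimension contains the vertices of a box whose edge directions involve disjoint sets of coordinates. No smoothness is assumed.

Let $G=\{1,-1\}^r$, and let $H_G^*$ denote Borel equivariant cohomology with coefficients in $\mathbb F_2$. We use the following standard facts (Milnor and Stasheff, 1974; tom Dieck, 1987).

(i) The ring $H_G^*(\text{point})$ is $\mathbb F_2[t_1,\dots,t_r]$. If $G$ acts on $M=S^{d_1}\times\cdots\times S^{d_r}$ by the antipodal mappings of the factors, then $H_G^*(M)$ is the quotient of this ring by $(t_1^{d_1+1},\dots,t_r^{d_r+1})$.

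(ii) A real orthogonal representation $V$ has a Thom class $\tau_V\in H_G^{\dim V}(V,V\setminus0)$. When $Y$ is a point or $M$, multiplication by $\tau_V$ is an isomorphism from $H_G^*(Y)$ onto $H_G^{*+\dim V}(V\times Y,(V\setminus0)\times Y)$. The pair $(V,V\setminus0)$ may be replaced by the unit ball and its boundary.

(iii) The image of $\tau_V$ in $H_G^*(V)=H_G^*(\text{point})$ is the Euler class of $V$. It is multiplicative under direct sums. For the character $\varepsilon\mapsto\prod_{i\in I}\varepsilon_i$ it equals $\sum_{i\in I}t_i$.

The polynomial (12) below, and its use on products of spheres, are familiar from the theory of equipartitions by hyperplanes (Fadell and Husseini, 1988; Ramos, 1996; Mani-Levitska, Vrećica and Živaljević, 2006). Dividing one Euler class by another is also a standard device. Here the injectivity of $\Phi$ permits that division, so that only the excess $c$ enters.

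THEOREM 2 (box theorem). *Let $\Phi:E^n\to E^m$ be continuous and one-to-one, with $c=m-n\ge0$. Let $B_1,\dots,B_r$ be disjoint subsets of $[m]$ with $|B_i|=2^{i-1}c+1$. Then there are $z\in E^m$ and nonzero vectors $u_i$ supported in $B_i$ such that all $2^r$ points*

$$z+\varepsilon_1u_1+\cdots+\varepsilon_ru_r,\qquad\varepsilon\in G, \tag{11}$$

*lie in the image of $\Phi$.*

*Proof.* Let $W_j$ be the space of families $(w_\varepsilon)_{\varepsilon\in G}$ of vectors in $E^j$ with sum zero. The group $G$ acts by translating the index. Each nontrivial character occurs $j$ times in $W_j$. Hence its Euler class is $e^j$, where

$$e=\prod_{\varnothing\ne I\subset[r]}\ \sum_{i\in I}t_i. \tag{12}$$

Write $\tau_j$ for the Thom class of $W_j$.

Define an equivariant mapping $P:W_n\to W_m$ by

$$P(w)_\varepsilon=\Phi(w_\varepsilon)-2^{-r}\sum_{\eta\in G}\Phi(w_\eta).$$

If $P(w)=0$, all the $w_\varepsilon$ are equal because $\Phi$ is one-to-one, and so $w=0$. Thus $P$ maps the unit ball $D$ of $W_n$ and its boundary $\partial D$ to the pair $(W_m,W_m\setminus0)$.

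By (ii), $P^*\tau_m=\delta\,\tau_n$ for some polynomial $\delta$. Passing from relative to absolute cohomology and using (iii), we get $e^m=\delta e^n$. The polynomial ring has no zero divisors, so

$$P^*\tau_m=e^c\,\tau_n. \tag{13}$$

Let $M$ be the set of $u=(u_1,\dots,u_r)$ with $u_i$ supported in $B_i$ and $|u_i|=\rho$. It is a product of spheres of dimensions $d_i=2^{i-1}c$. Define the equivariant mapping $Q:M\to W_m$ by $Q(u)_\varepsilon=\sum_i\varepsilon_iu_i$. Choose $\rho>0$ so small that $|Q(u)|<\min_{\partial D}|P|$ on $M$. Then $P(w)-sQ(u)$, for $0\le s\le1$, is an equivariant homotopy of mappings of pairs

$$(D\times M,\ \partial D\times M)\longrightarrow(W_m,\ W_m\setminus0).$$

Suppose that $P-Q$ has no zero on $D\times M$. Then it factors through the pair $(W_m\setminus0,W_m\setminus0)$, so it pulls $\tau_m$ back to zero. By the homotopy, (13) and (ii), the class $e^c$ vanishes in $H_G^*(M)$.

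Order the monomials lexicographically with $t_r>\cdots>t_1$. Exactly $2^{i-1}$ factors of (12) have leading term $t_i$. So $e^c$ contains the monomial $t_1^{d_1}\cdots t_r^{d_r}$, and by (i) it does not vanish in $H_G^*(M)$. This is a contradiction.

Hence $P(w)=Q(u)$ for some $w$ and $u$. With $z=2^{-r}\sum_\eta\Phi(w_\eta)$, the points (11) are the $\Phi(w_\varepsilon)$. Q.E.D.

For a fixed layer, the box already obstructs universality. To treat layers adapted to the function, we need one function that detects every box. Let $O_1,O_2,\dots$ enumerate the open balls of $E^n$ with rational centers and radii, and put

$$\psi^*(X)=\sum_{j:\ X\in O_j}2^{-j^2}.$$

LEMMA 5. *If $X_1,\dots,X_N$ are distinct and the integers $\lambda_1,\dots,\lambda_N$ are not all zero, then $\sum_i\lambda_i\psi^*(X_i)\ne0$.*

*Proof.* The sum equals $\sum_j\nu_j2^{-j^2}$, where the integers $\nu_j=\sum_{X_i\in O_j}\lambda_i$ are bounded. Infinitely many $\nu_j$ are nonzero, since infinitely many balls contain a prescribed $X_i$ and none of the others.

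The $J$-th partial sum is an integer multiple of $2^{-J^2}$. For large $J$ the remainder is less than $2^{-J^2}$ in absolute value. If the total were zero, all late partial sums would be zero, and so would all late $\nu_j$. Q.E.D.

THEOREM 3. *Let $\Phi:E^n\to E^m$ be any continuous layer, and suppose that $\psi^*\in\mathscr A(\mathscr S,\Phi)$. Then $m\ge n$. Moreover, for any disjoint $B_1,\dots,B_r\subset[m]$ with $|B_i|=2^{i-1}c+1$, some member of $\mathscr S$ meets every $B_i$. In particular, $o(\psi^*\mid\Phi)\le k$ implies*

$$n-k\ \le\ 2(2^k-1)(m-n). \tag{14}$$

*Proof.* By Lemma 5, $\psi^*$ is one-to-one, and therefore so is $\Phi$. Invariance of domain gives $m\ge n$.

Take the distinct patterns $X_\varepsilon$ whose images are the points (11), and give $X_\varepsilon$ the weight $\varepsilon_1\cdots\varepsilon_r$. If $A$ misses $B_i$, changing the sign of $\varepsilon_i$ preserves $\Phi_A(X_\varepsilon)$ and reverses the weight. So if every member of $\mathscr S$ missed some $B_i$, this would be a null weighting with integer values. That contradicts Lemmas 1 and 5.

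A set of at most $k$ cells cannot meet $k+1$ disjoint sets. Hence, if $o(\psi^*\mid\Phi)\le k$, there is no room in $[m]$ for $B_1,\dots,B_{k+1}$. This says that

$$m\le(2^{k+1}-1)c+k, \tag{15}$$

which is (14). Q.E.D.

For a fixed layer violating (14), the same argument gives a polynomial that cannot even be approximated with order $k$. Indeed, there is a null weighting, coming from a box or from two patterns with the same image. A polynomial that interpolates its signs is at uniform distance at least 1 from every function of order at most $k$ over that layer.

Let $\kappa(n,m)$ be the least $k$ such that every function on $E^n$ has order at most $k$ over some continuous layer with $m$ cells. The layer may depend on the function.

COROLLARY 2. *We have $\kappa(n,n)=n$. For $c=m-n\ge1$,*

$$\log_2\frac mc-\log_2\frac94\ \le\ \kappa(n,m)\ \le\ \Big\lfloor\log_2\frac mc\Big\rfloor+1. \tag{16}$$

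*The upper bound holds with one fixed additive real-analytic layer. If $(2^k-1)c+k\le m<2^kc$, then $\kappa(n,m)=k$ exactly.*

*Proof.* For $c=0$, use (14) and the identity layer. For $c\ge1$, the upper bound is Theorem 1.

Put $k=\kappa(n,m)$, which is at least 1. Since $k-1\le2^k/4$, inequality (15) gives $m\le(2^{k+1}+k-1)c\le\frac94\,2^kc$. This is the lower bound.

In the last assertion, Theorem 1 gives order $k$, while (15) fails with $k-1$ in place of $k$. Q.E.D.

For $m=n+1$ and the least $k$ satisfying (6), formula (7) has $n^{O(\log n)}$ terms. This growth is necessary even when much larger partial functions are allowed.

COROLLARY 3. *Let $c\ge1$ and $2\le s\le m/c$. Suppose that $\psi^*\in\mathscr A(\mathscr S,\Phi)$ for a continuous layer, and that every member of $\mathscr S$ has at most $s$ elements. Then*

$$|\mathscr S|\ge2^{r(r-1)/2},\qquad r=\Big\lfloor\log_2\frac m{cs}\Big\rfloor.$$

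*In particular, for $m=n+1$ and $s\le\sqrt n$, at least $n^{\Omega(\log n)}$ terms are needed.*

*Proof.* We may assume $r\ge2$. Put $b_i=2^{i-1}c+1\le2^ic$, so that $\sum_{i\le r}b_i\le2^{r+1}c\le m$. Choose disjoint sets $B_i$ of these sizes uniformly at random.

If $A$ meets every $B_i$, some ordered $r$-tuple of distinct members of $A$ lies in $B_1\times\cdots\times B_r$. For $r\le|A|\le s$, the probability of this is at most

$$\prod_{i=1}^r\frac{(|A|-i+1)\,b_i}{m-i+1}\le\prod_{i=1}^r\frac{s\,b_i}{m}\le\prod_{i=1}^r2^{i-r}=2^{-r(r-1)/2}.$$

For $|A|<r$ it is zero. By Theorem 3 the event always occurs for some $A\in\mathscr S$. Q.E.D.

The next proposition explains why the layer (8) mixes all the inputs, and why the adjoined cells in Proposition 1 are not additive.

PROPOSITION 2. *If $\Phi$ is an additive layer with $c\ge1$ and $y_q=x_q$ for $q\le n$, then $o(\psi^*\mid\Phi)\ge\lfloor n/(c+1)\rfloor$.*

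*Proof.* Take $r=\lfloor n/(c+1)\rfloor$ disjoint groups of $c+1$ variables, and fix the other variables. The contribution of a group to the adjoined cells is a continuous mapping from $E^{c+1}$ to $E^c$. It therefore agrees at two distinct settings of the group.

Combining these settings gives $2^r$ patterns on which the adjoined cells are constant. Their alternating signs form a null weighting for the sets of fewer than $r$ cells. Lemmas 1 and 5 apply. Q.E.D.

## V. GENERAL-POSITION THEOREM

The bounds (6) and (14) on the excess differ by a factor of about 2. For layers in general position, (6) is exact. In this section the patterns lie in $I=[0,1]^n$.

THEOREM 4. *Let $m>n$ and $k\ge1$. If (6) holds, the $k$-universal embeddings are dense, in the $C^1$ topology, among the $C^1$ embeddings of $I$ in $E^m$. If (6) fails, there is a smooth embedding with a uniform neighborhood that contains no $k$-universal continuous layer.*

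*Proof.* Suppose that (6) holds. Extend the given embedding to a $C^1$ mapping on $E^n$. Add $\eta\sum_\alpha a_{q\alpha}X^\alpha/\alpha!$ to its $q$-th coordinate, with independent coefficients uniform on $[-1,1]$. For small $\eta>0$ the result is an embedding of $I$, as close to the given one as we please.

If a set $F$ of $N$ patterns violates (3), its coincidences give $\sum_q(N-|y_q(F)|)>nN$ independent linear equations among the values of the cells. There are countably many such systems. Apply Lemma 4 to each of them, on the open set of $N$-tuples of distinct patterns in $E^{nN}$. The spanning hypothesis holds by polynomial interpolation. So (3) holds with probability one, and Lemma 2 gives universality.

Now suppose that (6) fails, so that $m\ge2^kc\ge k+1$. Divide $[m]$ into nonempty blocks $B_1,\dots,B_{k+1}$. For $\varepsilon\in\{1,-1\}^{k+1}$, let $v^\varepsilon\in E^m$ have all its coordinates in $B_i$ equal to $\varepsilon_i$.

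Join $\varepsilon$ to the pair $(q,\sigma)\in[m]\times\{1,-1\}$ when $v^\varepsilon_q=\sigma$. Each $\varepsilon$ has $m$ neighbors and each pair has $2^k$. Hence any $j$ sign vectors have at least $jm/2^k\ge jc$ neighbors. By Hall's marriage theorem we can assign $c$ neighboring pairs to each $\varepsilon$, using no pair twice. Let $C_\varepsilon$ be the set of the $c$ indices $q$ in the pairs assigned to $\varepsilon$.

Choose a smooth embedding $\Phi^0$, a number $\rho>0$, and disjoint cubes $X^\varepsilon+[-\rho,\rho]^n$ inside $I$, such that

$$\Phi^0(X^\varepsilon+h)=v^\varepsilon+J_\varepsilon h\qquad\text{for }h\in[-\rho,\rho]^n.$$

Here $J_\varepsilon$ inserts the coordinates of $h$ in the $n$ places outside $C_\varepsilon$, with zeros elsewhere. To obtain $\Phi^0$, start with the standard flat embedding. Compose it with a diffeomorphism of $E^m$ that agrees with suitable orientation-preserving affine mappings near the finitely many points $X^\varepsilon$. Such a diffeomorphism exists by the disk theorem (Hirsch, 1976, Chap. 8). The orientations can be adjusted in a normal direction because $c\ge1$.

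Let $\Phi=\Phi^0+\Delta$ be continuous, with $|\Delta_q|\le\rho/2$ for every $q$. Consider families $h=(h^\varepsilon)$ of points of $[-\rho,\rho]^n$, indexing the coordinates of $h^\varepsilon$ by $q\notin C_\varepsilon$. Put

$$w_h(q,\sigma)=\begin{cases}\Delta_q(X^\varepsilon+h^\varepsilon),&\text{if }(q,\sigma)\text{ is assigned to }\varepsilon,\\ 0,&\text{if }(q,\sigma)\text{ is not assigned.}\end{cases}$$

The rule

$$h^\varepsilon_q\ \longmapsto\ w_h(q,v^\varepsilon_q)-\Delta_q(X^\varepsilon+h^\varepsilon),\qquad q\notin C_\varepsilon,$$

maps the cube of all families continuously into itself. By Brouwer's theorem it has a fixed point $h$. At that point,

$$y_q(X^\varepsilon+h^\varepsilon)=v^\varepsilon_q+w_h(q,v^\varepsilon_q)\qquad\text{for all }q\text{ and }\varepsilon.$$

For $q\notin C_\varepsilon$ this is the fixed-point equation, and for $q\in C_\varepsilon$ it is the definition of $w_h$.

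Thus, on these $2^{k+1}$ distinct patterns, a cell in $B_i$ depends only on $\varepsilon_i$. The signs $\varepsilon_1\cdots\varepsilon_{k+1}$ form a null weighting for the sets of at most $k$ cells. So $\Phi$ is not $k$-universal. Q.E.D.

## VI. CONCLUDING REMARKS

With unrestricted partial functions, one continuous cell beyond the size of the retina lowers the order needed for all functions from $n$ to $\log_2n+O(1)$. Each doubling of the excess, up to $n$, saves about one more unit. Sums of functions of one variable already attain this, and further continuous layers gain at most two units in the worst case.

The effect belongs to analog cells, which bears on Uesaka's question of how the analog and digital models differ. If inputs and hidden cells are binary, a fixed layer can be $k$-universal only when $\sum_{j\le k}\binom mj\ge2^n$, by a count of dimensions. For $m=n+1$ this forces $k\ge n/2$.

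Two limitations remain. First, the partial functions in Theorem 1 come from the axiom of choice, and we assert no regularity for them beyond Corollary 1. Already for $k=1$, fixed smooth cells cannot represent all continuous functions of two or more variables with continuous partial functions (Vitushkin and Henkin, 1967). Second, Theorem 4 does not exclude a specially designed layer that does better than (6). For fixed $k$, the least excess is determined here only between $(\tfrac12+o(1))\,n/(2^k-1)$ and $(1+o(1))\,n/(2^k-1)$.
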